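# The limits of asymptotic continuation for complementarity problems: counting the components of the set of R₀-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic continuation principle of Addi, Brogliato and Goeleven proves that a linear variational inequality is solvable by deforming its matrix to the identity. For the nonnegative orthant, which models ideal diodes, the deformation must stay among the R₀-matrices. We show that the R₀-matrices of order $n$ and degree one form $2^{n^3+O(n^2\log n)}$ connected components. This is the number of reference matrices needed to reach them all when arbitrary paths are allowed. A family of reference matrices given by a polynomial map of degree $n^{O(1)}$ therefore needs $n^2-O(n\log n)$ parameters. The lower bounds survive the addition of state variables, provided that no diode is added. If arbitrarily many decoupled diodes are added, the homotopy groups of the set of R₀-matrices become the stable homotopy groups of spheres.

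## 1 Introduction

This paper measures the reach of a continuation method for the following problem: find $u\in\mathbb R^n$ such that
$$\langle Mu+q,v-u\rangle+\Phi(v)-\Phi(u)\ge 0,\quad\forall v\in\mathbb R^n, \tag{1}$$
where $\Phi$ is proper, convex and lower semicontinuous with closed domain $D(\Phi)$. Addi, Brogliato and Goeleven [1] attach to (1) the semi-complementarity problem
$$z\in D(\Phi)_\infty,\qquad Mz\in D(\Phi_\infty)^*,\qquad\langle Mz,z\rangle\le0, \tag{2}$$
whose solution set is denoted by $\mathcal B(M,\Phi)$. They write $(M,\Phi)\in\mathbf{AC}_n$ if $\mathcal B((1-t)I+tM,\Phi)=\{0\}$ for all $t\in[0,1]$. Their asymptotic continuation principle [1, Theorem 1] says that (1) is then solvable for every $q$. They propose to apply it to further classes of matrices [1, Remark 6].

We consider the case where $\Phi$ is the indicator function $\Psi$ of $\mathbb R^n_+$. Then (1) is the linear complementarity problem, and $\mathcal B(M,\Psi)=\{0\}$ defines the set $\mathcal R_n$ of R₀-matrices. The principle rests on the homotopy invariance of the degree. One may thus replace the segment by any path in $\mathcal R_n$, and the identity by any reference matrix of known nonzero degree. Each reference matrix then settles one connected component of $\mathcal R_n$. How many are needed to settle all matrices of degree one?

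The first contribution answers this question, with the exact leading term in the exponent. Let $c(n,d)$ be the number of components of $\mathcal R_n$ of degree $d$. Theorem 1 gives an absolute constant $C$ such that, for large $n$,
$$|\log_2 c(n,d)-n^3|\le Cn^2\log_2 n\qquad\text{whenever } |d|\le 2^n/n^C. \tag{3}$$
Consequently, for families of reference matrices parametrized by polynomials of degree $n^{O(1)}$, continuation eliminates only $O(n\log n)$ of the $n^2$ parameters. Scaling rows and columns already eliminates $2n-1$.

The second contribution concerns the freedom available in modelling a circuit. The lower bound persists for the formulations of [1, Section 4] with $n$ ideal diodes, whatever the number of state variables (Theorem 2). In contrast, when arbitrarily many decoupled diodes are added, the only obstructions left are those of stable homotopy theory (Theorem 3).

The degree of complementarity maps was studied by Howe and Stone [9], and matrices of large degree were constructed by Howe [8] and Morris [12]; see also [4, Chapter 6]. Planar problems are classified in [11]. Since $|\deg M|\le2^n$, the degree distinguishes at most $2^{n+1}+1$ components, so (3) requires a much finer invariant. The closest counting results are those of Zuev [14] and of Baldi and Vershynin [2] on threshold functions (see Remark 1).

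## 2 Mathematical Tools

Logarithms are in base 2. The canonical basis is $e^1,\dots,e^n$, the principal submatrix of $M$ on $S$ is $M_S$, and $\rho$ is the spectral radius. We write $x=x^+-x^-$ for the decomposition into positive and negative parts.

• **[Degree]** Problem $\mathrm{LCP}(M,q)$ asks for $z$ with $0\le z\perp Mz+q\ge0$. Set
$$F_M(x)=Mx^+-x^-.$$
Then $M\in\mathcal R_n$ if and only if $F_M$ vanishes only at $0$. The set $\mathcal R_n$ is open and is invariant under positive scalings of rows and columns. It contains every matrix with no zero principal minor.

The Brouwer degree of $F_M$, written $\deg M$, is constant on each component of $\mathcal R_n$. If it is nonzero, $\mathrm{LCP}(M,q)$ is solvable for all $q$. Suppose that every solution of $\mathrm{LCP}(M,q)$ is strictly complementary and has a support $S$ with $\det M_S\ne0$. Then $\deg M$ is the sum of the signs of these minors, with $\det M_\emptyset=1$ [4].

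• **[Counting components]** A subset of $\mathbb R^k$ defined by polynomial equations of degree at most $D$ has at most $D(2D-1)^{k-1}$ components [10]. Apply this to $yP(x)=1$, where $P$ has $k$ variables and degree at most $D$. We obtain
$$\{P\ne0\}\ \text{has at most}\ (2D+2)^{k+1}\ \text{components.} \tag{4}$$

• **[Weight matrices]** A *weight matrix* is a nonnegative square matrix $W$ with zero diagonal. Its indices are called vertices. The weight $W(i_1,\dots,i_k)$ of a directed cycle is $W_{i_1i_2}\cdots W_{i_ki_1}$, and we put $p_{ij}=W_{ij}W_{ji}$.

A set $S$ is a *face* if $\rho(W_S)<1$. The empty set is a face, and subsets of faces are faces. Let $X(W)$ be the family of faces. We call $W$ *regular* if $\rho(W_S)\ne1$ for all $S$. Three standard properties will be used.

**P1.** If $i\in S$, then $(W_S^k)_{ii}\le\rho(W_S)^k$. In particular, every cycle inside a face has weight less than 1.

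**P2.** If $S$ is a face and $a\notin S$, then $\rho(W_{S\cup\{a\}})-1$ has the same sign as
$$W_{aS}(I-W_S)^{-1}W_{Sa}-1.$$
Indeed, the Schur complement $\lambda-W_{aS}(\lambda I-W_S)^{-1}W_{Sa}$ increases strictly for $\lambda>\rho(W_S)$.

**P3.** By P2, a triple $\{i,j,k\}$ is a face if and only if
$$p_{ij}+p_{jk}+p_{ki}+W(i,j,k)+W(k,j,i)<1.$$

**Proposition 1** *A weight matrix $W$ of order $n$ is regular if and only if $W-I\in\mathcal R_n$. In this case*
$$\deg(W-I)=\sum_{S\in X(W)}(-1)^{|S|}. \tag{5}$$

**Proof:** A nonzero solution of $\mathrm{LCP}(W-I,0)$ with support $S$ satisfies $W_Sz_S=z_S>0$, so $\rho(W_S)=1$. Conversely, if $\rho(W_S)=1$, a Perron vector of $W_S$ extended by zero is such a solution.

Take now $q=\mathbf 1$. A solution with support $S$ satisfies $(I-W_S)z_S=\mathbf 1$ with $z_S>0$. It exists exactly when $S$ is a face. It is then unique and strictly complementary, and $\det(W_S-I)$ has sign $(-1)^{|S|}$. □

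## 3 The Components of the Class R₀

The family $X(W)$ is constant along paths of regular weight matrices. A path in $\mathcal R_n$ may, however, make an off-diagonal entry negative and return later with another family of faces. We first construct matrices for which this cannot happen.

### 3.1 A special class of matrices

A pair $\{u,v\}$ is a *conflict* if $p_{uv}>1$. A directed triangle is *heavy* if its weight exceeds 1 and each of its three pairs has $p_{ij}<1$.

**Definition 1** Let $u\ne v$, and put $u_0=u_2=u$, $u_1=u_3=v$, with indices modulo 4. A *guard* of $\{u,v\}$ consists of 66 other vertices, divided into four sets $R_0,\dots,R_3$ of size 16 and two vertices $x_0,x_1$, such that:

i) the set $R=R_0\cup\dots\cup R_3$ is a face, and $\{u,v,r\}$ is a face for every $r\in R$;

ii) the triangle $(u_{i+1},r,r')$ is heavy for all $i$, all $r\in R_i$ and all $r'\in R_{i+1}$;

iii) the triangles $(u,v,x_0)$ and $(v,u,x_1)$ are heavy.

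A weight matrix is *guarded* if every pair is a conflict or has a guard.

Being guarded is an open condition, and it makes all off-diagonal entries positive.

**Proposition 2** *Let $W$ be guarded and regular, of order $n$. Every matrix in the component of $W-I$ in $\mathcal R_n$ has the form $(W'-I)D$, where $D$ is a positive diagonal matrix and $W'$ is a weight matrix with $X(W')=X(W)$.*

**Proof:** Let $\mathcal C$ be the set of matrices of $\mathcal R_n$ that have this form and for which every triangle heavy in $W$ has $W'$-weight at least $1/2$. It contains $W-I$. We prove that it is closed and open in $\mathcal R_n$.

Let $M\in\mathcal R_n$ be a limit of matrices in $\mathcal C$. Its off-diagonal entries are nonnegative and its diagonal entries are nonpositive. If $M_{jj}=0$, then $e^j$ solves $\mathrm{LCP}(M,0)$, which is excluded. Hence $M=(W'-I)D$, where $W'$ is the limit of the corresponding weight matrices. By Proposition 1, $W'$ is regular, so it has the same faces as all nearby weight matrices. Thus $M\in\mathcal C$.

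Now let $(W'-I)D\in\mathcal C$, and write $p'_{uv}=W'_{uv}W'_{vu}$. Take a pair $\{u,v\}$ that is not a conflict of $W$, together with its guard, and fix $r_0\in R_0$. By P1, the $16^3$ cycles $(r_0,r_1,r_2,r_3)$ with $r_i\in R_i$ have total $W'$-weight less than 1. Choose one of weight less than $2^{-12}$. We have
$$(p'_{uv})^2\prod_{i=0}^3W'(u_{i+1},r_i,r_{i+1})=W'(r_0,r_1,r_2,r_3)\prod_{i=0}^3W'(u_i,u_{i+1},r_i), \tag{6}$$
because both sides are products of the same entries. The triangles on the left have weight at least $1/2$. Those on the right lie in faces and have weight less than 1. Therefore
$$p'_{uv}<1/16.$$

Consider a triangle that is heavy in $W$, and let $c\ge1/2$ be its $W'$-weight. The last estimate applies to its three pairs, so the reversed triangle has weight less than $16^{-3}/c\le2^{-11}$. Its vertices do not form a face, and P3 gives
$$c>1-\tfrac3{16}-2^{-11}>\tfrac12 .$$

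Finally, every off-diagonal entry of $W'$ is positive. For a conflict of $W$ this follows from $p'_{uv}\ge1$, and for the other pairs it follows from Definition 1 iii). Since $W'$ is regular, all the conditions defining $\mathcal C$ persist under small perturbations. Thus $\mathcal C$ is open. □

### 3.2 Existence of guards

A guard introduces new pairs, which need guards in turn. The following result closes this process with $O(\log n)$ vertices. Its proof uses the extension argument familiar from random graphs [6].

**Proposition 3** *There is an absolute constant $C_0$ with the following property for large $n$. Let $V$ and $G$ be disjoint sets with $|V|\le n$ and $|G|=66\lceil C_0\log n\rceil$, and let $\beta>0$. One can assign positive entries to the pairs meeting $G$ so that the following holds. If the entries on $V$ are such that each pair is a conflict or has both entries in $[\beta,2^{-7}]$, then:*

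*a) the weight matrix on $V\cup G$ is guarded;*

*b) at most $2^{2n/3}$ subsets of $V\cup G$ meet $G$ and contain neither a conflict nor a heavy triangle.*

**Proof:** We first describe a standard guard, depending on a small $\sigma>0$. With the notation of Definition 1, set
$$W_{u_{i+1}r}=64,\qquad W_{ru_i}=1,\qquad W_{rr'}=\tfrac1{32}\qquad(r\in R_i,\ r'\in R_{i+1}),$$
$$W_{u_{i+1}x_i}=2/\sigma,\qquad W_{x_iu_i}=1\qquad(i=0,1).$$
Choose the reverse entries so that each of these pairs has product $\sigma^2$. Give every remaining pair other than $\{u,v\}$ both entries $\sigma$.

Suppose that $W_{uv},W_{vu}\in[\sigma,2^{-7}]$. The triangles in ii) and iii) have weight at least 2. As $\sigma\to0$, we have $\rho(W_R)\to1/2$. For $\{u,v,r\}$, the sum in P3 is at most $2^{-14}+2\sigma^2+\frac12+\sigma^4$. We thus have a guard whenever $\sigma$ is below an absolute constant.

All entries of this guard, apart from those of $\{u,v\}$, have the form
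$$W_{ij}=2^{h'_{ij}}\sigma^{1-h''_{ij}}. \tag{7}$$
The *labels* $h_{ij}=(h'_{ij},h''_{ij})=-h_{ji}$ do not depend on $\sigma$ and belong to $\Lambda=\mathbb Z^2\cap([-6,6]\times[-2,2])$.

Now label the pairs of $V\cup G$ that meet $G$ independently and uniformly from
$$\Lambda+\Lambda=\mathbb Z^2\cap([-12,12]\times[-4,4]),$$
with $h_{ji}=-h_{ij}$, and define their entries by (7). Divide $G$ into $K=\lceil C_0\log n\rceil$ blocks of size 66.

Fix a pair $\{u,v\}$. We prescribe labels inside a block avoiding $u,v$, and between this block and $u,v$. If $u,v\in V$, we prescribe those of the standard guard. If $\{u,v\}$ meets $G$, write $h_{uv}=\gamma_u-\gamma_v$ with $\gamma_u,\gamma_v\in\Lambda$, and put $\gamma=0$ elsewhere. Start from the standard guard with $W_{uv}=W_{vu}=\sigma$ and add $\gamma_i-\gamma_j$ to the label of each $(i,j)$. The labels stay in $\Lambda+\Lambda$. This operation is a diagonal similarity, so it preserves cycle weights and spectral radii, and we again have a guard.

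At least $K-2$ blocks avoid $u,v$. Given the label of $\{u,v\}$, if it has one, they carry the prescribed labels independently, each with an absolute probability $\kappa>0$. The probability that some pair has no such block is at most
$$(n+66K)^2(1-\kappa)^{K-2},$$
which tends to zero if $C_0$ is large.

Next fix $x\in G$ and one of the seven sets of three consecutive integers in $[-4,4]$. By Hoeffding's inequality, the probability that $h''_{ux}$ lies in this set for more than $n/2$ vertices $u\in V$ is at most $e^{-n/18}$. For large $n$ we may therefore fix a labelling for which none of these bad events occurs. Taking $\sigma$ small, with $\sigma<2^{-24}\beta$, proves a).

Let $x\in G$ and let $\{u,v\}\subset V$ not be a conflict. If $h''_{vx}-h''_{ux}\ge3$, then $W(u,v,x)\ge2^{-24}\beta/\sigma>1$, so this triangle is heavy. Hence, for a set $S\ni x$ counted in b), the values $h''_{ux}$ with $u\in S\cap V$ lie among three consecutive integers. The number of such sets is at most $7|G|\,2^{|G|}2^{n/2}\le2^{2n/3}$. □

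### 3.3 Recovering a quadratic polynomial from its integer parts

**Proposition 4** *Let $m$ be large and $\delta=m^92^{-m}$. For every polynomial $Q$ of degree at most two on $\{0,1\}^m$, there are $\ell_0,\dots,\ell_m\in[0,1)$ such that*
$$f(x)=Q(x)+\ell_0+\sum_i\ell_ix_i$$
*takes no integer value and has the following property. If $f'$ has degree at most two and $\lfloor f'\rfloor=\lfloor f\rfloor$ on $\{0,1\}^m$, then for $i\ne j$ the coefficients of $x_ix_j$ in $f$ and $f'$ differ by at most $40\delta$.*

**Proof:** Choose the $\ell_i$ independently and uniformly. For $x\ne y$, the integer vectors $(1,x)$ and $(1,y)$ are linearly independent. The fractional parts of the numbers $f(x)$ are therefore uniform and pairwise independent. Almost surely none is zero.

Let $Y_-$ and $Y_+$ be the sets where this fractional part is less than $\delta$ and greater than $1-\delta$, respectively. Put
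$$\langle\varphi\rangle_\pm=\frac1{\delta2^m}\sum_{x\in Y_\pm}\varphi(x),\qquad\chi_J(x)=(-1)^{\sum_{j\in J}x_j}.$$
The variable $\langle\chi_J\rangle_\pm$ has mean 1 if $J=\emptyset$ and mean 0 otherwise. Its variance is at most $m^{-9}$. By Chebyshev's inequality, with probability at least $1-128/m$ all these variables with $|J|\le4$ are within $1/(8m^2)$ of their means. Fix such a choice.

Write $\varphi=f'-f=\sum_{|J|\le2}\varphi_J\chi_J$ and $H=\max|\varphi_J|$. The sum has at most $m^2$ terms, so
$$|\langle\varphi\chi_J\rangle_\pm-\varphi_J|\le H/8\quad(|J|\le2),\qquad\langle1\rangle_\pm\le2.$$
On $Y_+$ we have $\varphi\le\delta$, whence $\varphi_\emptyset\le2\delta+H/8$. On $Y_-$ we have $\varphi\ge-\delta$, whence $|\varphi|\le\varphi+2\delta$. For $|J|\le2$ it follows that
$$|\varphi_J|\le\langle|\varphi|\rangle_-+H/8\le\varphi_\emptyset+4\delta+H/4\le6\delta+3H/8.$$
Thus $H\le10\delta$. The coefficient of $x_ix_j$ in $\varphi$ is $4\varphi_{\{i,j\}}$. □

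### 3.4 The number of components

We can now prove the main result.

**Theorem 1 (Number of continuation classes)** *There is an absolute constant $C$ such that, for all large $n$ and all integers $d$ with $|d|\le2^n/n^C$,*
$$2^{\,n^3-Cn^2\log n}\le c(n,d)\le2^{\,n^3+Cn^2\log n}.$$
*The upper bound also holds for the total number of components of $\mathcal R_n$. The lower bound holds for the components containing a matrix $W-I$ with $W$ guarded and having a vertex in conflict with all the others.*

**Proof:** Let $P$ be the product of all principal minors. It has degree $n2^{n-1}$, and $\{P\ne0\}$ is a dense subset of the open set $\mathcal R_n$. By (4), $\mathcal R_n$ has at most $(n2^n+2)^{n^2+1}$ components. This gives the upper bound.

For the lower bound, we store a matrix $E$ in the family of faces, add guards, and adjust the degree.

*a) The vertices.* Let $L=2^b-1$, where $b$ is the least integer with $L\ge6n^2$. Divide the $n$ vertices into the set $G$ of Proposition 3, four vertices $a_1,a_2,a_3,o$, and a set $U=U_0\cup U_1\cup U_2\cup U_3$ with
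$$U_0=\{1,\dots,m\},\qquad|U_1|=2^{16}b,\qquad|U_2|=b,\qquad|U_3|=\lceil2\log n\rceil.$$
Then $m=n-O(\log n)$. Let $\delta=m^92^{-m}$.

*b) The data.* Let $\mathcal E$ be the set of $m\times m$ matrices with zero diagonal and off-diagonal entries in $[1,2]\cap(1+m^2\delta\,\mathbb Z)$. Then
$$\log|\mathcal E|\ge m(m-1)(m-11\log m)=n^3-O(n^2\log n). \tag{8}$$
For $i\in U_0$ put $g^1_i=1$ and $g^2_i=1+i/m$. For $E\in\mathcal E$ and $\alpha=1,2$, define
$$f^\alpha_E(x)=\sum_{i\ne j}E_{ij}\frac{g^\alpha_i}{g^\alpha_j}x_ix_j+\ell^\alpha_0+\sum_i\ell^\alpha_ix_i,$$
with the $\ell^\alpha_i$ given by Proposition 4. On $\{0,1\}^m$ we have $0<f^\alpha_E<L$.

The two functions $\lfloor f^\alpha_E\rfloor$ determine $E$. Indeed, suppose that $E'\in\mathcal E$ gives the same functions. For $i>j$, put $e=E_{ij}-E'_{ij}$, $e'=E_{ji}-E'_{ji}$ and $\tau=g^2_i/g^2_j\ge1+1/(2m)$. Proposition 4 yields
$$|e+e'|\le40\delta,\qquad|\tau e+e'/\tau|\le40\delta.$$
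Hence $|e|,|e'|\le200m\delta<m^2\delta$, and $e=e'=0$.

*c) Storing the data.* Fix $E\in\mathcal E$ and a small $\varepsilon>0$. Set $W_{ij}=\varepsilon E_{ij}$ on $U_0$, and let all other off-diagonal entries on $U$ be $\varepsilon^2$. Then $U$ is a face. For $\alpha=1,2$, assign masses $\mu^\alpha_i$ as follows:

- a vertex $i\in U_0$ has mass $1+\varepsilon\ell^\alpha_i$;
- for each $0\le j<b$, exactly $2^{16}$ vertices of $U_1$ have mass $2^j$;
- for each $0\le j<b$, one vertex of $U_2$ has mass $\varepsilon2^j$.

Put $g^\alpha_i=1$ on $U_1\cup U_2$ and $T^\alpha=2^{16}L+\varepsilon(L-\ell^\alpha_0)$. For $i\in U\setminus U_3$ define
$$W_{a_\alpha i}=g^\alpha_i\sqrt{\mu^\alpha_i/T^\alpha},\qquad W_{ia_\alpha}=\frac1{g^\alpha_i}\sqrt{\mu^\alpha_i/T^\alpha}.$$
These entries are at most $2^{-7}$, because $\mu^\alpha_i\le L$ and $1\le g^\alpha_i\le2$.

Let $x\in\{0,1\}^m$ and $c\in\{0,\dots,L\}$. Form $S=S(x,c)$ as the union of the support of $x$, a subset of $U_1$ of mass $2^{16}L-\sum_ix_i$, and the subset of $U_2$ of mass $\varepsilon c$. We choose these sets independently of $E$ and $\varepsilon$. Since $(I-W_S)^{-1}=I+W_S+O(\varepsilon^2)$, we get
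$$T^\alpha\big(W_{a_\alpha S}(I-W_S)^{-1}W_{Sa_\alpha}-1\big)=\varepsilon\big(f^\alpha_E(x)+c-L\big)+O(\varepsilon^2).$$
The coefficient of $\varepsilon$ is never zero. By P2, for $\varepsilon$ small enough and all $\alpha,x,c$,
$$\operatorname{sgn}\big(\rho(W_{S(x,c)\cup\{a_\alpha\}})-1\big)=\operatorname{sgn}\big(f^\alpha_E(x)+c-L\big)\ne0. \tag{9}$$
The faces of any weight matrix satisfying (9) determine both functions $\lfloor f^\alpha_E\rfloor$, and hence determine $E$.

*d) Completing the matrix.* Let $\nu=|U|$, $k=\lfloor\nu/2\rfloor$ and $t_j=(j+\frac12)^{-1/2}$. Set
$$W_{a_3i}=W_{ia_3}=t\quad(i\in U),\qquad t\in[t_k,t_{k-1}].$$
For large $n$ we have $t\le2^{-7}$. The following pairs are made conflicts, with both entries equal to 2:

- the pairs among $a_1,a_2,a_3$;
- the pairs joining $a_1$ or $a_2$ to $U_3$;
- all pairs containing $o$.

The remaining entries are given by Proposition 3, with $V=U\cup\{a_1,a_2,a_3\}$ and one value of $\beta$ valid for all $t$. We obtain a segment $W(t)$ of guarded matrices satisfying (9).

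*e) The degree at the endpoints.* We evaluate the sum in (5) at $t=t_j$, for $j=k-1,k$. The subsets of $U$ contribute zero. By P2, for small $\varepsilon$ and $S\subset U$, the spectral radius on $S\cup\{a_3\}$ is less than 1 if $|S|\le j$ and greater than 1 otherwise. These sets contribute
$$-\sum_{i=0}^j(-1)^i\binom\nu i=(-1)^{j+1}\binom{\nu-1}j,$$
whose modulus is at least $2^{\nu-2}/n$.

The other faces are $\{o\}$, at most $2^{2n/3}$ faces meeting $G$, and at most $2^{\nu+1}/n^2$ further faces containing $a_1$ or $a_2$. Since $\nu=n-O(\log n)$, the sums at the two endpoints have opposite signs and modulus at least $2^{\nu-3}/n$. This exceeds $2^n/n^C$ for a suitable $C$. These estimates rest on strict inequalities between entries and spectral radii, so they persist near the endpoints.

*f) Reaching degree $d$.* The principal minors are distinct irreducible polynomials on $\mathbb R^{n\times n}$. The set where two of them vanish thus has codimension at least two. A generic small translate of the segment $W(t)-I$ misses this set and has $P\ne0$ at its endpoints. Its matrices have the form $(W'-I)D$, where $W'$ is guarded, satisfies (9), and has $o$ in conflict with all other vertices.

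A set $S$ can enter or leave $X(W')$ only where the minor on $S$ vanishes. By (5), the degree changes by at most one at each of the finitely many zeros of $P$ on the segment. It therefore equals $d$ at some point where $P\ne0$. Let $W_E$ be the weight matrix at that point.

By c), the families $X(W_E)$, $E\in\mathcal E$, are distinct. By Proposition 2, the matrices $W_E-I$ lie in distinct components. The lower bound follows from (8). □

**Remark 1** There are $2^{(1+o(1))m^2}$ linear threshold functions of $m$ Boolean variables [14], and $2^{(1/2+o(1))m^3}$ quadratic ones [2]. The exponent $n^3$ corresponds to two independent quadratic polynomials, which a nonsymmetric matrix can carry. Proposition 4 is simpler than the theorem of [2] because the set $U_2$ supplies many thresholds. Signs of principal minors are studied, for symmetric matrices, in [3]. Such signs can change along a path in $\mathcal R_n$, which is why the guards are needed.

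### 3.5 Reference matrices and solvability conditions

Call a set of matrices *complete* if every matrix of degree one in $\mathcal R_n$ is joined to one of them by a path in $\mathcal R_n$. The smallest complete set has $c(n,1)$ elements. Continuous families of reference matrices are limited as follows.

**Corollary 1** *Let $n$ be large and $\Delta\ge1$. Suppose that the images of $r$ polynomial maps $\mathbb R^k\to\mathbb R^{n\times n}$ of degree at most $\Delta$ form a complete set. Then*
$$r\,(n2^n\Delta+2)^{k+1}\ge2^{\,n^3-Cn^2\log n}.$$
*In particular, if $r\le2^{n^2}$, then $k\ge n^2-O(n\log(n\Delta))$.*

**Proof:** Let $\Gamma$ be one of the maps. Choose one parameter value for each component of $\mathcal R_n$ met by its image. For a generic small matrix $Z$, the map $\Gamma+Z$ sends these values into the same components, at points where $P\ne0$. The chosen values therefore lie in distinct components of $\{P\circ(\Gamma+Z)\ne0\}$. By (4), there are at most $(n2^n\Delta+2)^{k+1}$ of them. Apply Theorem 1 with $d=1$ and take logarithms. □

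**Remark 2** i) Each component contains a matrix without zero entries. Positive scalings make the entries of its first row and column equal to $\pm1$. Thus $2^{2n-1}$ affine families with $(n-1)^2$ parameters form a complete set. For at most $2^{n^2}$ affine families, the number of parameters that continuation can save is therefore determined up to a factor $O(\log n)$.

ii) The proof of Corollary 1 shows that at most $2^{n^3/2+O(n^2\log n)}$ components contain a symmetric matrix.

iii) By counting, for large $n$ some component of degree one contains no integer matrix with entries bounded in modulus by $2^n/n^{C+1}$.

## 4 Diode Circuits

### 4.1 Changing the formulation

In [1, Section 4], a circuit with $n$ ideal diodes and $N$ state variables is written as
$$Ax-By_L+Du=0,\qquad y_L\in\partial\Psi(Cx).$$
In this subsection $C$ denotes this $n\times N$ matrix. An invertible multiplier $P$ with $PB=C^T$ turns the system into (1), with matrix $\hat M=-PA$ and $\Phi=\Psi\circ C$. When $u=0$, the reverse voltages $w=-y_L$ satisfy $\hat Mx=C^Tw$. One may hope to improve the continuation principle by a good choice of the state variables and of $P$.

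**Definition 2** A pair $(\hat M,C)$ is a *model* of $M\in\mathbb R^{n\times n}$ if
$$\{(Cx,w):\hat Mx=C^Tw\}=\{(z,Mz):z\in\mathbb R^n\}.$$

Thus $M$ is the resistance matrix seen from the diodes. The matrix $C$ is surjective, and $N$ may be arbitrarily large.

**Theorem 2** *Let $W$ be a guarded regular weight matrix of order $n\ge3$, with a vertex $o$ in conflict with all the others. Let $\hat M_t$, $t\in[0,1]$, be a continuous path with $\mathcal B(\hat M_t,\Psi\circ C)=\{0\}$ for all $t$. If $(\hat M_0,C)$ is a model of $W-I$ and $(\hat M_1,C)$ is a model of $M'$, then $M'$ lies in the component of $W-I$ in $\mathcal R_n$.*

**Proof:** The dual of the cone $\{x:Cx\ge0\}$ is $C^T\mathbb R^n_+$, and $C^T$ is injective. The hypothesis therefore reads
$$\hat M_tx=C^Tw,\quad0\le Cx\perp w\ge0\quad\Longrightarrow\quad x=0,\ w=0. \tag{10}$$
This condition on $\hat M_t$ is open, so we may assume that the path is polynomial in $t$, with the same endpoints.

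Consider the square linear system $\hat M_tx=C^Tw$, $Cx=z$ in the unknowns $(x,w)$. It is nonsingular at $t=0,1$: if $z=0$, Definition 2 gives $w=0$, and (10) gives $x=0$. Outside a finite set of values of $t$, it thus defines $w=M_tz$, where $M_t$ is rational in $t$, $M_0=W-I$ and $M_1=M'$.

We claim that, for any sequence $t_k\to t$ of nonexceptional values,
$$(z_k,M_{t_k}z_k)\to(z,w),\quad0\le z\perp w\ge0\quad\Longrightarrow\quad z=w=0. \tag{11}$$
The corresponding vectors $x_k$ are bounded. Otherwise a normalized limit $x\ne0$ would satisfy $Cx=0$ and $\hat M_tx=0$, contrary to (10). Passing to the limit and using (10) proves the claim. In particular, $M_t\in\mathcal R_n$ wherever it has no pole. It remains to exclude poles.

Suppose that $t_*$ is the first pole. For $t<t_*$, Proposition 2 gives $M_t=(W_t-I)D_t$ with $X(W_t)=X(W)$. Let $t$ increase to $t_*$ along nonexceptional values. For each $j$, the point
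$$\big(D_t^{-1}e^j,\ (W_t-I)e^j\big)$$
of the graph of $M_t$ stays bounded. Otherwise a normalized limit would have $z\in\mathbb R_+e^j$, $w\ge0$ and $w_j=0$, contrary to (11). Along a subsequence, therefore, $W_t\to\bar W$ and $D_t^{-1}\to\operatorname{diag}(\zeta)$. Since $t_*$ is a pole, $\zeta_j=0$ for some $j$.

Choose $l\ne j$ with $o\in\{j,l\}$, and choose $i\notin\{j,l\}$. The conflicts with $o$ give $\bar W_{jl}\bar W_{lj}\ge1$ and $\bar W_{io}>0$. Put $y=e^l+e^j/\bar W_{lj}$. The points $(D_t^{-1}y,(W_t-I)y)$ tend to $(\zeta_le^l,w)$, where
$$w_l=0,\qquad w_j=\bar W_{jl}-1/\bar W_{lj}\ge0,\qquad w_i>0,$$
and all other coordinates of $w$ are nonnegative. This contradicts (11). □

**Corollary 2** *The lower bound of Theorem 1 and Corollary 1 remain valid if two matrices are considered joined whenever they have models connected by a path as in Theorem 2. Moreover, no model $(\hat M,C)$ of a matrix $W_E-I$ satisfies $(\hat M,\Psi\circ C)\in\mathbf{AC}_N$.*

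**Proof:** The first assertion follows by applying Theorem 2 to the matrices $W_E$. For the second, $(I,C)$ is a model of $(CC^T)^{-1}$. This matrix has a positive diagonal, so by Proposition 2 it is not in the component of $W_E-I$. □

### 4.2 Adding decoupled diodes

Adding $r$ separate loops, each with a diode and a unit resistor, replaces $M$ by $M\oplus I_r$. This operation changes the situation completely.

Let $\mathcal H_n$ be the space of continuous, positively homogeneous maps $\mathbb R^n\to\mathbb R^n$ that vanish only at $0$, with uniform convergence on the unit sphere. It is homotopy equivalent to the space of self-maps of $S^{n-1}$, and $F\mapsto F\oplus\mathrm{id}$ corresponds to suspension. We regard $\mathcal R_n$ as a subspace of $\mathcal H_n$ through $M\mapsto F_M$.

**Theorem 3 (Stable homotopy type)** *For every $M\in\mathcal R_n$ and $k\ge0$, inclusion induces a bijection*
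$$\varinjlim_r\pi_k(\mathcal R_{n+r},M\oplus I_r)\longrightarrow\varinjlim_r\pi_k(\mathcal H_{n+r},F_M\oplus\mathrm{id}).$$
*For $k\ge1$, the left side is therefore isomorphic to the $k$-th stable homotopy group of spheres $\pi_k^s$.*

**Proof:** The identification of the right side is classical; it follows from the evaluation fibration and Freudenthal's theorem [7]. Let $\lambda\mapsto F_\lambda$ map a closed disc into $\mathcal H_n$ and its boundary into $\mathcal R_n$. By the compression criterion [7, Section 4.1], it suffices to deform $F_\lambda\oplus\mathrm{id}$ into $\mathcal R_{n+r}$ for some $r$, keeping the boundary in $\mathcal R_{n+r}$ throughout.

Define $M_\lambda$ by $M_\lambda e^j=F_\lambda(e^j)$. The difference $F_\lambda-F_{M_\lambda}$ vanishes for boundary values of $\lambda$.

Let $\mathcal P$ be the smallest vector space of functions on $\mathbb R^n$ that contains the linear forms and is closed under positive parts. It is a lattice. For distinct unit vectors $x,x'$, the function $\langle x-x',\cdot\rangle^+$ is positive at $x$ and zero at $x'$. By the lattice form of the Stone–Weierstrass theorem, $\mathcal P$ is dense in $C(S^{n-1})$.

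Any finitely many elements of $\mathcal P$ are linear combinations of the coordinates of $\eta(x)^+$, where $\eta:\mathbb R^n\to\mathbb R^r$ is defined by a recursion
$$\eta(x)=Vx+L\eta(x)^+$$
with matrices $V,L$ and $L$ strictly lower triangular. To see this, list the intermediate functions in their order of construction and use $\varphi=\varphi^+-(-\varphi)^+$.

A partition of unity on the disc now gives matrices $U_\lambda$, continuous in $\lambda$ and zero on the boundary, such that
$$\tilde F_\lambda(x)=F_{M_\lambda}(x)+U_\lambda\eta(x)^+$$
is uniformly close to $F_\lambda$. For a close enough approximation, the segment from $F_\lambda$ to $\tilde F_\lambda$ lies in $\mathcal H_n$. It is constant on the boundary.

Put $N_s=\begin{pmatrix}I&0\\-sV&I\end{pmatrix}$ and define
$$G_{\lambda,s,t}(x,y)=N_s^{-1}\begin{pmatrix}F_{M_\lambda}(x)+U_\lambda\big((1-t)\eta(x)^++ty^+\big)\\ y-sLy^+-sVx\end{pmatrix}.$$
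We have $G_{\lambda,0,0}=\tilde F_\lambda\oplus\mathrm{id}$. Move $(s,t)$ from $(0,0)$ to $(1,0)$, and then to $(1,1)$.

Let $(x,y)$ be a zero of one of these maps. If $t=0$, the first row gives $\tilde F_\lambda(x)=0$. If $s=1$, the second row gives $y=\eta(x)$, and again $\tilde F_\lambda(x)=0$. In both cases $x=0$, and then $y=0$ because $L$ is strictly triangular. The deformation thus stays in $\mathcal H_{n+r}$.

Finally, when $U_\lambda=0$ or $t=1$, we have, with $\xi=(x,y)$,
$$G_{\lambda,s,t}(\xi)=N_s^{-1}\begin{pmatrix}M_\lambda&U_\lambda\\-sV&I-sL\end{pmatrix}\xi^+-\xi^-.$$
The boundary therefore stays in $\mathcal R_{n+r}$, and the whole disc ends there. □

**Example 1** Since $\pi_1^s=\mathbb Z/2$, for some $n$ there is a loop in $\mathcal R_n$, based at $I$, that remains noncontractible after adding any number of decoupled diodes. Each of its matrices can be continued to the identity. The loop as a whole cannot be deformed into $\{M:(M,\Psi)\in\mathbf{AC}_{n+r}\}$ for any $r$, because that set is star-shaped.

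**Remark 3** The representation of piecewise linear maps by complementarity systems is classical [5]; the proof above carries it out for families. The form of Theorem 3 is modelled on Segal's theorem on spaces of rational functions [13].

## 5 Conclusions

For ideal diodes, the asymptotic continuation principle works inside one of $2^{n^3+O(n^2\log n)}$ components of degree one. Curved paths do not leave that component, and other choices of state variables do not reduce the count beyond the error term. Reference families given by polynomials of degree $n^{O(1)}$ need almost as many parameters as the matrices themselves.

These lower bounds concern deformations through linear problems with a fixed set of diodes. They are asymptotic, and the construction has very large constants. Its matrices have negative diagonals, so they describe active circuits. Theorem 3 identifies the obstructions that remain when the number of diodes may grow, but gives no bound on the number that must be added.
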